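\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MU}{\operatorname{MU}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Bx}{\operatorname{Box}}
\newcommand{\diam}{\operatorname{diam}}

\title{Minimum Utility in Strategic Obnoxious Facility Location:\\
A Polynomial Lower Bound in the Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locating one obnoxious facility in a fixed convex body in $\R^d$. Each of $n$ agents has a private location and wants to maximize her expected distance from the facility, and the objective is the expected distance from the facility to the nearest agent. For a segment, [Chan, Lin and Wang, 2026] proved an asymptotic lower bound of $2$ on the approximation ratio of randomized strategyproof mechanisms and suggested that the true ratio is polynomial in $n$. We prove that it is polynomial in the Euclidean plane. More generally, for every convex body of dimension $d\ge2$ and every $\ell_p$ distance with $1<p<\infty$, there is a constant $c>0$ such that every mechanism that is strategyproof in expectation has ratio $\Omega(n^c)$. The proof uses compactness and gives no numerical value for $c$. A uniformly random location has ratio $O(n^{1/(d+1)})$, so the optimal ratio is $n^{\Theta(1)}$. In contrast, for the $\ell_1$ distance on a convex body that is symmetric in each coordinate, we design a mechanism that is strategyproof in expectation and has ratio $O(\log^3 n)$. Hence, on a square with the $\ell_p$ distance, a subpolynomial ratio is achievable exactly when $p\in\{1,\infty\}$.
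\end{abstract}

\section{Introduction}

Facility location is a central example in approximate mechanism design without money~\cite{PT}. A planner chooses a site from the locations that agents report. She wants truthful reporting to be in each agent's interest, and she wants the site to be nearly optimal. When the facility is obnoxious, as a landfill or a chemical plant is, a natural goal is to keep it far from the nearest resident. In the Euclidean plane this is the classical largest empty circle problem, which can be solved efficiently when the locations are known~\cite{Toussaint}. In mechanism design it is called the \emph{minimum utility} objective.

The strategic problem has mostly been studied on a segment. Cheng et al.~\cite{CYZ} gave constant approximations for the sum of the agents' distances. Ibara and Nagamochi~\cite{IN} showed that a deterministic strategyproof mechanism on a segment uses at most two sites. For minimum utility, Feigenbaum et al.~\cite{FLSWZ} showed that deterministic mechanisms have unbounded ratio, and that randomized ones have ratio at least $\frac32$ asymptotically. Chan et al.~\cite{CLW1} showed that a uniformly random site has ratio $O(\sqrt n)$ for $n$ agents.

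Most recently, Chan et al.~\cite{CLW2} improved these two bounds to $2$ and $\sqrt n+O(1)$. Their mechanism also ignores the reports. They suggested that a lower bound of $\Omega(\sqrt n)$ might hold, and noted that their techniques yield only a constant. The underlying question is whether incentives alone force a polynomial loss in minimum utility, even with arbitrary randomization. We show that the answer depends on the geometry, and that in the Euclidean plane it is yes.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:lower}, is a lower bound of $n^{\Omega(1)}$ for every fixed convex body of dimension $d\ge2$ and every $\ell_p$ distance with $1<p<\infty$. It applies to all mechanisms that are strategyproof in expectation. It assumes no anonymity, continuity, group strategyproofness or computational restriction. To our knowledge, no superconstant lower bound was known for this objective and this class of mechanisms in any dimension. Since the uniform mechanism has ratio $O(n^{1/(d+1)})$ (Theorem~\ref{thm:uniform}), the optimal ratio is $n^{\Theta(1)}$. We do not determine the exponent.

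The restrictions $p>1$ and $d\ge2$ are both necessary. For the $\ell_1$ distance on a convex body that is symmetric in each coordinate, Theorem~\ref{thm:box} gives ratio $O(\log^3n)$. This covers the square with the $\ell_\infty$ distance. It also covers the segment, so the polynomial barrier suggested in~\cite{CLW2} begins only in dimension two. Table~\ref{tab:results} lists the bounds.

\begin{table}[ht]
\centering
\caption{Bounds on the minimum utility ratio of mechanisms that are strategyproof in expectation. The domain and the distance are fixed as $n$ grows.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Distance & Domain & Bound & Ratio\\
\midrule
$\ell_p$, $1<p<\infty$ & convex body, $d\ge2$ & Upper bound & $O(n^{1/(d+1)})$\\
$\ell_p$, $1<p<\infty$ & convex body, $d\ge2$ & Lower bound & $n^{\Omega(1)}$\\
$\ell_1$ & sign-symmetric convex body, $d\ge1$ & Upper bound & $O(\log^3n)$\\
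$\ell_\infty$ & $[-1,1]^2$ & Upper bound & $O(\log^3n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\"Ozt\"urk et al.~\cite{OPS} proved that deterministic, strategyproof and Pareto optimal rules for a public bad on a disc are dictatorial. Istrate and Bonchis~\cite{IB} studied obnoxious facility location with predictions, including on squares. Li et al.~\cite{LPS} studied minimum utility when locations are public and dislikes are private. In that model the optimum is attainable by a strategyproof mechanism, and their $\Omega(\sqrt n)$ lower bound concerns weak group strategyproofness with two facilities. For a desirable facility in Euclidean space, the maximum cost objective has a trivial $2$-approximation, and recent lower bounds approach $2$ as the dimension grows~\cite{HI,NPS}.

Several of our ingredients have precedents. The lower bound in~\cite{CLW2} uses a dense grid with gaps that are filled by agents from the endpoints. Lemma~\ref{lem:holes} develops this idea by placing spare agents throughout the domain. Moving co-located agents one at a time is the partial group strategyproofness argument of Lu et al.~\cite{LSWZ}. Magnifying a measure and passing to a limit is standard in geometric measure theory~\cite{Preiss}. Our mechanism guesses a sampling rate in order to isolate one candidate, as Valiant and Vazirani do~\cite{VV}, and it favors good candidates in the spirit of the exponential mechanism~\cite{MT}.

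\section{Preliminaries}

Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior. Distances are measured in the $\ell_p$ norm $\|\cdot\|$. We write $\|\cdot\|_*$ for the dual norm and $B(x,r)$ for the closed ball. Constants denoted by $C$ or hidden in asymptotic notation may depend on $\Omega$ and $p$.

Agent $i\in\{1,\dots,n\}$ has a private location $x_i\in\Omega$. A randomized mechanism $f$ assigns a distribution on $\Omega$ to each profile $\mathbf x\in\Omega^n$. It is \emph{strategyproof} (SP), or strategyproof in expectation, if
\[
\E_{Y\sim f(\mathbf x)}\|x_i-Y\|\ \ge\ \E_{Y\sim f(x_i',\mathbf x_{-i})}\|x_i-Y\|
\qquad\text{for all }\mathbf x,\ i,\ x_i'.
\]
The minimum utility of a site and its optimal value are
\[
\MU(\mathbf x,y)=\min_i\|x_i-y\|,\qquad \OPT(\mathbf x)=\max_{y\in\Omega}\MU(\mathbf x,y).
\]
As in~\cite{CLW2}, $f$ is an \emph{$\alpha$-approximation} if $\OPT(\mathbf x)\le\alpha\,\E_{Y\sim f(\mathbf x)}\MU(\mathbf x,Y)$ for all $\mathbf x$. Translating or scaling $\Omega$ does not change the achievable ratios.

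\section{Euclidean and $\ell_p$ Distances}

\subsection{Upper Bound}

We begin with the guarantee available without using the reports. It extends the bound of~\cite{CLW1} for the segment.

\begin{theorem}\label{thm:uniform}
For every convex body $\Omega\subset\R^d$ and every $1\le p\le\infty$, choosing a uniformly random point of $\Omega$ is SP and is an $O(n^{1/(d+1)})$-approximation.
\end{theorem}

\begin{proof}
The output does not depend on the reports, so the mechanism is SP. Let $A$ be its expected minimum utility, let $\Delta=\OPT(\mathbf x)$, and let $y^*$ be optimal. Every point of
\begin{equation}\label{eq:copy}
\Omega'=y^*+\frac{\Delta}{2\diam\Omega}\,(\Omega-y^*)\subseteq\Omega
\end{equation}
has minimum utility at least $\Delta/2$. Thus $A\ge\Delta^{d+1}/C$. Also, the balls of radius $n^{-1/d}/C$ around the agents cover at most half of $\Omega$, so
\begin{equation}\label{eq:volume}
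\Delta\ge A\ge n^{-1/d}/C.
\end{equation}
Together these give $A^{d+1}=A\cdot A^d\ge\Delta^{d+1}/(Cn)$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $1<p<\infty$, and let $\Omega\subset\R^d$ be a convex body with the $\ell_p$ distance. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$, no randomized SP mechanism for $n$ agents is an $n^c$-approximation for minimum utility.
\end{theorem}

We fill $\Omega$ densely with agents and open small holes. Strategyproofness implies, up to small errors, that opening a hole lowers nobody's utility and leaves the utility at the hole unchanged. The approximation guarantee implies that a single hole attracts probability $\Omega(1/\alpha)$.

Now consider the largest probability that a cluster of holes can attract, as a function of its scale. If $\alpha$ is subpolynomial, this probability must be almost constant over a long range of scales. Magnifying that range gives a family of utility functions that obeys the incentive constraints exactly and has constant total mass. Finally, we show by a geometric argument that no such family exists.

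\paragraph{Facts about the norm.}
Fix $d\ge2$ and $1<p<\infty$, and let $\gamma=\min\{1,p-1\}$. The norm is strictly convex. Let the linear functional $\xi(y)$ be its derivative at $y\ne0$, and put $\xi(0)=0$. The map $\xi$ is odd, invariant under positive scaling, and $\gamma$-H\"older on the unit sphere. Hence
\begin{equation}\label{eq:kernel}
k_y(x):=\|x-y\|-\|y\|+\xi(y)x
\quad\text{is }\ C\min\{1,(\rho/\|y\|)^\gamma\}\text{-Lipschitz on }B(0,\rho),
\end{equation}
and $k_y(0)=0$.

Let $\Pi$ be the plane of the first two coordinates. Call a vector of $\Pi$ \emph{oblique} if both of these coordinates are nonzero. At an oblique unit vector $b$, the unit circle of $\Pi$ is analytic and has positive curvature. So there is a tangent vector $w\in\Pi$ with
\begin{equation}\label{eq:curv}
\|sb+tw\|=s+t^2/s+O(|t|^3)\qquad(t\to0),
\end{equation}
uniformly for $s$ in compact subsets of $(0,\infty)$.

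The oblique unit vectors $\tau=2^{-1/p}(1,1)$ and $v=2^{-1/p}(-1,1)$ satisfy $\xi(\tau)v=\xi(v)\tau=0$. Thus $\|v+t\tau\|-1$ is within constant factors of $\min\{t^2,|t|\}$. By homogeneity,
\begin{equation}\label{eq:doubling}
\|sv+2t\tau\|-|s|\ \le\ C\big(\|sv+t\tau\|-|s|\big)\qquad\text{for all }s,t\in\R.
\end{equation}

\paragraph{Exact systems.}
A \emph{potential} is a function on $\R^d$ of the form $x\mapsto\E\|x-Y\|+A$, where $Y$ is an integrable random vector and $A\in\R$. Let $g$ be a linear functional with $\|g\|_*\le1$. An \emph{exact system with tilt $g$} assigns a potential $\Phi_F$ to each nonempty finite $F\subset\Pi$, so that for all such $F$ and all $a\in\Pi$:
\begin{itemize}
\item[(E1)] $\Phi_{\{a\}}(x)=\|x-a\|+g(a)$ for all $x$;
\item[(E2)] $\Phi_{F\cup\{a\}}(x)\ge\Phi_F(x)$ for all $x$;
\item[(E3)] $\Phi_{F\cup\{a\}}(a)=\Phi_F(a)$.
\end{itemize}
We abbreviate $\Phi_{\{a\}}$ and $\Phi_{\{a,b\}}$ to $\Phi_a$ and $\Phi_{ab}$. On a line, the analogous conditions are met by $\Phi_F(x)=\max_{a\in F}|x-a|$, so the contradiction has to use the second dimension.

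\paragraph{Two tools.}
Suppose that functions $V_S$, indexed by finite sets, satisfy $V_{S\cup\{e\}}(e)\le V_S(e)+\varepsilon$. Suppose also that those with $T\subseteq S\subseteq T\cup\{e_1,\dots,e_k\}$ are $\Lambda$-Lipschitz on a ball containing $e_0,\dots,e_k$. Walking along these points and deleting each $e_i$ on arrival gives
\begin{equation}\label{eq:chain}
V_{T\cup\{e_1,\dots,e_k\}}(e_0)\ \le\ V_T(e_k)+\Lambda\sum_{i=1}^k\|e_i-e_{i-1}\|+k\varepsilon .
\end{equation}

To take limits for all $F$ at once, we take every limit in $j$ along one fixed nonprincipal ultrafilter on $\mathbb N$. Functions that are eventually uniformly bounded and uniformly Lipschitz on each ball then converge locally uniformly. Measures that are eventually uniformly bounded on each ball converge vaguely, that is, against continuous functions of compact support.

\begin{lemma}\label{lem:limit}
Let $\nu_j$ be finite measures with $\nu_j(B(0,t))=O(t^{\gamma/2})$, uniformly over $t\ge1$ and large $j$. Assume that their vague limit $\nu$ has mass at most $1$. Let $\ell_j$ be affine functions such that $\int k_y(x)\,d\nu_j(y)+\ell_j(x)$ has a finite limit $\Phi(x)$ for every $x$. Then
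\[
\Phi(x)=\int(\|x-y\|-\|y\|)\,d\nu(y)+\ell(x)+A
\]
for a linear functional $\ell$ and a constant $A$. If $\Phi(x)-\|x\|$ is bounded below, then $\Phi$ is a potential.
\end{lemma}

\begin{proof}
Replace $\xi(y)$ by $\min\{1,\|y\|\}\xi(y)$ in $k_y$, absorbing the change into $\ell_j$. For fixed $x$, the new kernel is continuous in $y$ and is $O((1+\|y\|)^{-\gamma})$ by~\eqref{eq:kernel}. Its integral over $\|y\|>t$ is $O(t^{-\gamma/2})$ uniformly in $j$, so the integrals converge to the integral against $\nu$. The affine terms therefore converge pointwise, and their limit is affine. This proves the formula.

Suppose that $\Phi(x)-\|x\|$ is bounded below. For every unit vector $\theta$, dominated convergence gives
\[
1\le\lim_{t\to\infty}\Phi(t\theta)/t=\nu(\R^d)+\ell(\theta).
\]
Using both $\theta$ and $-\theta$, we get $\nu(\R^d)=1$ and $\ell=0$. Next,
\[
\int\Big(\|y\|+t-\frac{\|t\theta-y\|+\|t\theta+y\|}{2}\Big)d\nu(y)=A+t-\frac{\Phi(t\theta)+\Phi(-t\theta)}2
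\]
is bounded above. The integrand is nonnegative and tends to $\|y\|$ as $t\to\infty$. By Fatou's lemma, $\nu$ has a finite first moment, so $\Phi$ is a potential.
\end{proof}

\paragraph{From a mechanism to an exact system.}
Translate and scale so that $B(0,4)\subseteq\Omega$. For $0<\delta\le\frac12$, let $\Gamma=4\delta\mathbb Z^d$, and call the points of $\Gamma\cap B(0,3)$ \emph{centers}. The \emph{hole} at a center is the open ball of radius $\delta$ around it.

\begin{lemma}\label{lem:holes}
There is a constant $C_0\ge2$ with the following property. Suppose that an SP $\alpha$-approximation exists for some $n\ge C_0\alpha^d\delta^{-d-1}$, and put $\varepsilon=C_0\alpha^d\delta$. Then there are distributions $\mu_S$ on $\Omega$, one for each set $S$ of centers, such that the functions $U_S(x)=\int\|x-y\|\,d\mu_S(y)$ satisfy, for every center $e$:
\begin{itemize}
\item[\rm(H1)] $U_{S\cup\{e\}}(x)\ge U_S(x)-\varepsilon$ for all $x\in\Omega$;
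\item[\rm(H2)] $U_{S\cup\{e\}}(e)\le U_S(e)+\varepsilon$;
\item[\rm(H3)] $\mu_{\{e\}}(B(e,2\delta))\ge1/(4\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
Randomly permuting the agents preserves SP and the ratio. We may therefore assume that the mechanism depends only on the multiset of reports.

Choose a maximal $\frac{\delta}{4\alpha}$-separated subset of $\Omega$, and call its points \emph{homes}. There are $O(\alpha^d\delta^{-d})$ homes, and at most $q=O(\alpha^d)$ of them lie in any one hole. Let $\Omega_0$ be $\Omega$ with all holes removed. Choose a maximal $\delta$-separated subset $W$ of $\Omega_0$, and a point of $\Omega_0$ called the \emph{depot}. Then $|W|=O(\delta^{-d})$, and every point of $\Omega$ is within $2\delta$ of $W$.

Let $N=(N_w)_{w\in W}$ have independent entries, uniform on $\{0,\dots,\lceil q/\delta\rceil-1\}$. The profile $P(S,N)$ has one agent at each home outside the holes of $S$, a further $N_w$ agents at each $w\in W$, and all remaining agents at the depot. There are enough agents if $C_0$ is large. Let $\mu_S$ be the output distribution on $P(S,N)$, averaged over $N$. For (H1) and (H2) we may assume $e\notin S$. Let $q_e\le q$ be the number of homes in the hole at $e$.

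For (H1), fix $w\in W$ and $N$ with $N_w\ge q_e$. Starting from $P(S\cup\{e\},N)$, move $q_e$ agents from $w$ to these homes, one at a time. By SP, no move increases the expected distance from $w$ to the facility. The final profile is $P(S,N')$, where $N'$ is $N$ with $N_w$ reduced by $q_e$. The vectors $N'$ obtained in this way make up at least a $1-\delta$ fraction of all vectors. Averaging gives
\[
U_{S\cup\{e\}}(w)\ge U_S(w)-\delta\diam\Omega.
\]
Both functions are $1$-Lipschitz, so this extends to all of $\Omega$ with a further error of $4\delta$.

For (H2), start from $P(S,N)$ and move the $q_e$ agents in the hole at $e$ to the depot, one at a time. No move increases the expected distance from the mover's home. So each move increases the expected distance from $e$ by at most $2\delta$, and the total increase is at most $2q\delta$.

For (H3), note that $P(\{e\},N)$ has optimum at least $\delta$. A point at distance at least $2\delta$ from $e$ is within $\delta/(4\alpha)$ of an occupied home. Consequently every point of $B(e,2\delta)$ is within $3\delta$ of one. Thus
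$\delta/\alpha\le\delta/(4\alpha)+3\delta\,\mu_{\{e\}}(B(e,2\delta))$, which gives (H3).
\end{proof}

The next lemma selects the scale at which to magnify.

\begin{lemma}\label{lem:extract}
If the conclusion of Theorem~\ref{thm:lower} fails, then an exact system exists.
\end{lemma}

\begin{proof}
For every large integer $j$, the failure provides an $n$ and an SP $\alpha$-approximation for $n$ agents with $\alpha=n^{1/(4j(d+1))}\ge j$. Lemma~\ref{lem:holes} applies with $\delta=\alpha^{-3j}$. Put $s=\alpha^2\varepsilon$, so that $2\delta\le s\le1$. All these objects depend on $j$, and asymptotic notation refers to $j\to\infty$.

\emph{Step 1: averaging over translations.}
Let $z$ be uniform on $Z=\Gamma\cap B(0,1)$. For $S\subseteq Z$, let $\bar\mu_S$ be the law of $Y-z$, where $Y\sim\mu_{z+S}$ given $z$. Define
\[
V_S(x)=\E_z\big[U_{z+S}(z+x)-U_\emptyset(z+x)\big]=\int\|x-y\|\,d(\bar\mu_S-\bar\mu_\emptyset)(y).
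\]
Then $V_\emptyset=0$. The functions $V_S$ satisfy (H2), and they satisfy (H1) on $B(0,1)$. Since $\mu_\emptyset$ does not depend on $z$,
\begin{equation}\label{eq:background}
\bar\mu_\emptyset(B(0,\rho))\le C\rho^d\qquad(\rho\ge\delta).
\end{equation}

\emph{Step 2: choosing the scale.}
Define the \emph{cost} of $S$ as the minimum of $\sum_{i=1}^k(\|e_i-e_{i-1}\|+s)$ over all orderings $e_1,\dots,e_k$ of $S$, where $e_0=0$. Passing to a subset does not increase the cost. A set of cost at most $\rho$ lies in $B(0,\rho)$ and has at most $\rho/s$ points. For $\rho\ge s$, let
\[
M(\rho)=\max\big\{\bar\mu_S(B(0,\rho)) : S\subset\Gamma\text{ has cost at most }\min\{\rho,1\}\big\}.
\]
This function is nondecreasing and at most $1$. Taking $S=\{0\}$ and using (H3) gives $M(s)\ge1/(4\alpha)$.

Choose $r\in\{s,2s,4s,\dots\}$ to maximize $M(r)r^{-1/j}$. Let $m=M(r)$, let $Q$ be a set attaining $M(r)$, and put $R=jr$. Then $m\ge1/(4\alpha)$. Comparing $r$ with $s$ gives $r\le s(4\alpha)^j$, and hence $R\le C_0\alpha^{d+3-j}$. Therefore
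\begin{equation}\label{eq:small}
R\le R^\gamma=o(m),\qquad \varepsilon/s=o(m).
\end{equation}
Rounding $tR$ up to the next value in $\{s,2s,4s,\dots\}$, the choice of $r$ also gives
\begin{equation}\label{eq:growth}
M(tR)\le m\,(2jt)^{1/j}\qquad(t\ge1).
\end{equation}

\emph{Step 3: a Lipschitz bound.}
Fix $t\ge1$ and put $\rho=tR$. We claim that, for all $S$ of cost at most $\rho$, the function $V_S$ is $O(m)$-Lipschitz on $B(0,2\rho)$ and $|V_S(0)|=O(m\rho)$. Write
\begin{equation}\label{eq:split}
V_S(x)=V_S(0)+\ell_S(x)+\int k_y(x)\,d\bar\mu_S(y)-\int k_y(x)\,d\bar\mu_\emptyset(y),
\end{equation}
where $\ell_S$ is linear. By~\eqref{eq:kernel} and~\eqref{eq:growth}, the Lipschitz constant of the first integral on $B(0,2\rho)$ is at most
\[
C\sum_{i\ge0}2^{-i\gamma}\bar\mu_S(B(0,2^i\rho))\le Cm\sum_{i\ge0}2^{-i\gamma}(2^{i+1}jt)^{1/j}=O(m).
\]
By~\eqref{eq:background}, the corresponding sum for the second integral is $O(\rho^\gamma)=o(m)$. Choose $\kappa=O(m)$ that is at least the sum of these two bounds and at least $\varepsilon/s$.

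Let $\Lambda$ be the largest value of $\|\ell_S\|_*$ among sets of cost at most $\rho$. For each such set, \eqref{eq:chain} gives $V_S(0)\le(\Lambda+\kappa)\rho$. Also, (H1) gives $V_S\ge-|S|\varepsilon\ge-\kappa\rho$ on $B(0,2\rho)$. Take $S$ attaining $\Lambda$, and take $x$ with $\|x\|=2\rho$ and $\ell_S(x)=-2\rho\Lambda$. Then
\[
-\kappa\rho\le V_S(x)\le(\Lambda+\kappa)\rho-2\rho\Lambda+2\rho\kappa.
\]
So $\Lambda\le4\kappa$, and the claim follows.

\emph{Step 4: passing to the limit.}
For $a\in\Pi$, let $a_j$ be a point of $\Gamma$ nearest to $Ra$. For finite $F\subset\Pi$, the set $S_F=\bigcup_{a\in F}(a_j+Q)$ has cost $O(R)$, with a constant depending on $F$. By Step 3, the limit
\[
\varphi_F(x)=\lim_j\frac{V_{S_F}(Rx)}{mR}
\]
exists locally uniformly. Clearly $\varphi_\emptyset=0$.

Since $|Q|\varepsilon\le r\varepsilon/s=o(mR)$, (H1) gives $\varphi_{F\cup\{a\}}\ge\varphi_F$. Apply~\eqref{eq:chain} to the walk from $a_j$ through $a_j+Q$, with the Lipschitz bound of Step 3. It gives
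\[
V_{S_{F\cup\{a\}}}(a_j)\le V_{S_F}(a_j)+O(mr).
\]
As $r/R\to0$ and $a_j/R\to a$, we conclude that $\varphi_{F\cup\{a\}}(a)=\varphi_F(a)$. Both conclusions include the case $F=\emptyset$.

Let $\nu_j$ be the image of $\bar\mu_{S_F}/m$ under $y\mapsto y/R$. By~\eqref{eq:growth}, we have $\nu_j(B(0,t))\le(2jt)^{1/j}$ for all $t$ above a constant depending on $F$. So these measures meet the growth condition of Lemma~\ref{lem:limit}, and their vague limit has mass at most $1$. The last term of~\eqref{eq:split} tends to zero after rescaling. Hence Lemma~\ref{lem:limit} applies to $\varphi_F$, and to $\varphi_F$ plus any linear functional.

\emph{Step 5: singletons.}
For $F=\{0\}$ we have $S_F=Q$ and $\nu_j(B(0,1/j))=1$. The vague limit is thus the unit mass at $0$. Since $\varphi_{\{0\}}(0)=0$, Lemma~\ref{lem:limit} gives $\varphi_{\{0\}}(x)=\|x\|-g(x)$ for a linear functional $g$. Since $\varphi_{\{0\}}\ge0$, we have $\|g\|_*\le1$.

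Now fix $a$ and $x$. The numbers $V_Q(Rx)$ and $V_{a_j+Q}(a_j+Rx)$ are the averages of the same function
\[
z\mapsto U_{z+Q}(z+Rx)-U_\emptyset(z+Rx)
\]
over $Z$ and over $Z+a_j$, respectively. This function is $O(R)$ in absolute value, by (H1) and by~\eqref{eq:chain} with Lipschitz constant $2$. The two uniform distributions are at total variation distance $O(R)$. The averages therefore differ by $O(R^2)$, which is $o(mR)$ by~\eqref{eq:small}. Hence $\varphi_{\{a\}}(a+x)=\varphi_{\{0\}}(x)$.

The functions $\Phi_F=\varphi_F+g$ now satisfy (E1)--(E3). For nonempty $F$, conditions (E1) and (E2) show that $\Phi_F(x)-\|x\|$ is bounded below. By Lemma~\ref{lem:limit}, $\Phi_F$ is a potential.
\end{proof}

\paragraph{Exact systems do not exist.}
In an exact system, write $\Phi_F(x)=\E\|x-Y_F\|+A_F$ and $\bar y_F=\E Y_F$. For a unit vector $\theta$, we have $\Phi_F(t\theta)-t\to A_F-\xi(\theta)\bar y_F$ as $t\to\infty$. Choosing $\theta$ in the direction of $\bar y_F-\bar y_{F'}$ and using (E2) gives
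\begin{equation}\label{eq:nested}
A_F\ge A_{F'}+\|\bar y_F-\bar y_{F'}\|\qquad(\emptyset\ne F'\subseteq F).
\end{equation}
Also, for distinct $a,b\in F$,
\begin{equation}\label{eq:ray}
\Phi_F(a)=\Phi_b(a)\quad\Longrightarrow\quad Y_F\text{ lies almost surely on the ray from $a$ through $b$.}
\end{equation}
To see this, put $x=2a-b$. Then $\Phi_F(x)-\Phi_F(a)\ge\Phi_b(x)-\Phi_b(a)=\|x-a\|$. So $\|x-Y_F\|=\|x-a\|+\|a-Y_F\|$ almost surely, and strict convexity gives~\eqref{eq:ray}.

These two observations determine the potential of an oblique pair completely.

\begin{lemma}\label{lem:pair}
In an exact system with tilt $g$, let $a,b\in\Pi$ with $b-a$ oblique. Then
\[
\Phi_{ab}(x)=(1-\lambda)\|x-a\|+\lambda\|x-b\|+\lambda\|b-a\|+g(a),
\qquad \lambda=\frac12\Big(1+\frac{g(b-a)}{\|b-a\|}\Big).
\]
\end{lemma}

\begin{proof}
For any distinct $a,b\in\Pi$, condition (E3) and two applications of~\eqref{eq:ray} put $Y_{ab}$ on the segment $[a,b]$. The equations $\Phi_{ab}(a)=\Phi_b(a)$ and $\Phi_{ab}(b)=\Phi_a(b)$ then yield
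\begin{equation}\label{eq:mean}
\bar y_{ab}=a+\lambda(b-a),\qquad A_{ab}=\lambda\|b-a\|+g(a).
\end{equation}
It remains to show that $Y_{ab}\in\{a,b\}$ almost surely. We may assume $0<\lambda<1$. The functions $x\mapsto(\Phi_{a+DF}(a+Dx)-g(a))/D$, with $D=\|b-a\|$, form an exact system with the same tilt. So we may also assume $a=0$ and $\|b\|=1$. Write $Y_{ab}=Tb$, where $T\in[0,1]$ and $\E T=\lambda$.

Take $w$ from~\eqref{eq:curv}. Let $c=2b+hw$ and $F=\{a,b,c\}$, with $h\downarrow0$. By (E3), and because potentials are $1$-Lipschitz,
\begin{align}
\Phi_F(c)&=\Phi_{ab}(c)=2+h^2\,\E\frac1{2-T}+O(h^3),\label{eq:atc}\\
\Phi_F(a)&=\Phi_{bc}(a)\le1+\Phi_{bc}(b)=2+g(c)+O(h^2).\notag
\end{align}
On the other hand, $\Phi_F(a)+\Phi_F(c)\ge\|c\|+2A_F$. Since $\|c\|=2+O(h^2)$ and $A_{ac}=(\|c\|+g(c))/2$, we obtain $A_F\le A_{ac}+O(h^2)$. By~\eqref{eq:nested}, $\bar y_F$ is within $O(h^2)$ of $\bar y_{ac}$. By~\eqref{eq:mean}, $\bar y_{ac}=(\lambda+O(h))c$. The coordinate projection of $\bar y_F$ onto $\Pi$ is therefore $sb+tw$, with
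\[
s=2\lambda+O(h),\qquad t=\lambda h+O(h^2).
\]
This projection does not increase distances. Jensen's inequality, \eqref{eq:nested} and~\eqref{eq:curv} now give
\begin{align*}
\Phi_F(c)&\ge A_F+\|c-\bar y_F\|\ \ge\ \lambda+\|\bar y_F-\lambda b\|+\|c-\bar y_F\|\\
&\ge2+\frac{t^2}{s-\lambda}+\frac{(h-t)^2}{2-s}+O(h^3)
\ =\ 2+\frac{1+\lambda}{2}\,h^2+O(h^3).
\end{align*}
Comparing with~\eqref{eq:atc}, we find $\E\frac1{2-T}\ge\E\frac{1+T}2$. But $\frac1{2-T}\le\frac{1+T}2$ on $[0,1]$, with equality only at $0$ and $1$. Hence $T\in\{0,1\}$ almost surely.
\end{proof}

\begin{lemma}\label{lem:none}
No exact system exists.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is an exact system with tilt $g$. We first add a distant point to every set, which produces a system with tilt $\xi(\tau)$. We then refute that system with three points.

\emph{Step 1: changing the tilt.}
Reflecting through the origin if necessary, assume $g(\tau)\ge0$. Let $\lambda=(1+g(\tau))/2\ge\frac12$ and $z_j=-j\tau$. Define
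\[
\Psi_F(x)=\xi(\tau)x+\frac1\lambda\lim_j\big(\Phi_{F\cup\{z_j\}}(x)-\Phi_{z_j}(x)\big).
\]
The differences are nonnegative and $2$-Lipschitz. By~\eqref{eq:chain} they are bounded at $0$, uniformly in $j$. So the limit exists, and $\Psi$ inherits (E2) and (E3).

For $e\in\Pi$ and large $j$, the vector $e-z_j$ is oblique. Lemma~\ref{lem:pair} gives
\[
\Phi_{z_je}(x)-\Phi_{z_j}(x)=\lambda_j\big(\|x-e\|-\|x-z_j\|+\|e-z_j\|\big),\qquad\lambda_j\to\lambda.
\]
By~\eqref{eq:kernel}, $\|x-z_j\|=j+\xi(\tau)x+o(1)$. Thus $\Psi_e(x)=\|x-e\|+\xi(\tau)e$, which is (E1).

To show that $\Psi_F$ is a potential, consider the second difference
\[
D_j(\phi)=\frac{\phi(z_j+\sqrt j\,\tau)+\phi(z_j-\sqrt j\,\tau)-2\phi(z_j)}{2\sqrt j}.
\]
For $\phi=\|\cdot-y\|$ it lies in $[0,1]$, and it equals $1$ when $y=z_j$. By~\eqref{eq:kernel}, it tends to $0$ uniformly for $y$ in a bounded set.

Fix $e\in F$. The function $\Phi_{F\cup\{z_j\}}-\Phi_{z_je}$ is nonnegative. At $z_j$ it equals $\Phi_F(z_j)-\Phi_e(z_j)$, which is $O(1)$ because any two potentials differ by a bounded function. Hence
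\[
D_j(\Phi_{F\cup\{z_j\}})\ge D_j(\Phi_{z_je})-o(1)\ge1-\lambda-o(1).
\]
It follows that $Y_{F\cup\{z_j\}}$ lies in any fixed ball with probability at most $\lambda+o(1)$. Let $\nu_j$ be its law divided by $\lambda$. These measures have mass at most $2$, and their vague limit has mass at most $1$. Moreover, $\Phi_{z_j}$ is affine up to an error that tends to zero pointwise, and $\Psi_F\ge\Psi_e$. By Lemma~\ref{lem:limit}, $\Psi_F$ is a potential. So $\Psi$ is an exact system with tilt $\xi(\tau)$.

\emph{Step 2: three points.}
For small $\eta>0$, let
\[
a=-v,\qquad b=0,\qquad b'=-\eta\tau,\qquad F=\{a,b,b'\}.
\]
All three differences are oblique, and $\|b'-a\|=1+O(\eta^2)$. In Lemma~\ref{lem:pair}, the ordered pairs $(b',b)$, $(a,b)$ and $(a,b')$ have weights $1$, $\frac12$ and $\frac12+O(\eta)$, respectively. Therefore
\[
\Psi_{b'b}(x)=\|x\|=\Psi_b(x),\qquad
\Psi_{ab}(x)=\frac{\|x-a\|+\|x\|+1}2,\qquad
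\Psi_{ab'}(0)=1+\frac\eta2+O(\eta^2).
\]
By (E3) and the first identity, $\Psi_F(a)=\Psi_b(a)$. So~\eqref{eq:ray} puts the random vector of $\Psi_F$ on the line $\R v$. Taking expectations in~\eqref{eq:doubling} gives
\begin{equation}\label{eq:last}
\Psi_F(2b')-\Psi_F(0)\le C\big(\Psi_F(b')-\Psi_F(0)\big).
\end{equation}
However, (E3) and (E2) give
\begin{align*}
\Psi_F(0)&=\Psi_{ab'}(0)=1+\eta/2+O(\eta^2),\\
\Psi_F(b')&=\Psi_{ab}(b')=1+\eta/2+O(\eta^2),\\
\Psi_F(2b')&\ge\Psi_{ab}(2b')\ge1+\eta.
\end{align*}
The left side of~\eqref{eq:last} is at least $\eta/2-O(\eta^2)$, while the right side is $O(\eta^2)$. This is a contradiction for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the conclusion failed, Lemma~\ref{lem:extract} would give an exact system, contrary to Lemma~\ref{lem:none}.
\end{proof}

The proof never uses the convexity of $\Omega$. Theorem~\ref{thm:lower} therefore holds for every compact domain with nonempty interior.

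\section{Rectilinear Distance}

In this section $p=1$ and $d\ge1$. We assume that $\Omega$ is \emph{sign-symmetric}, meaning that it is invariant under changing the sign of any one coordinate. Scale it so that $\Omega\subseteq[-1,1]^d$.

Under the $\ell_1$ distance, an agent's utility depends only on the marginal distributions of the coordinates of the facility. We choose marginals that make truthful reporting optimal, and then couple them to reach an empty region.

For $y\in\Omega$, let $\sigma(y)\in\{-1,1\}^d$ be its vector of signs, with zero counted as positive. For $0<r\le1$, define the open cube
\[
\Bx(y,r)=\{x\in\R^d:\ 0<\sigma_k(y)(x_k-y_k)<r\text{ for all }k\}.
\]
It extends away from the origin, starting at its \emph{corner} $y$. A box is \emph{free} if it lies in $\Omega$ and contains no report. Let $\beta=\lceil\log_2n\rceil+\beta_0$, where $\beta_0$ is a sufficiently large integer depending only on $\Omega$.

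\begin{mechanism}[Random Outward Boxes]\label{mec:box}
Draw $L$ uniformly from the integers in $[-d,2\beta^2]$. Sample boxes from a Poisson process on the pairs $(y,r)\in\Omega\times(0,1]$, with intensity $2^L\beta r^{\beta-1}\,dy\,dr$. Let $\rho_k$ be the largest value of $|y_k|$ among the corners of free sampled boxes, or $0$ if there are none.

If exactly one sampled box is free and its corner is $y$, output each of $y$ and $-y$ with probability $\frac1{2d}$, and output the origin otherwise. In all other cases, output each of the points $\pm\rho_k\mathbf e_k$, $1\le k\le d$, with probability $\frac1{2d}$, where $\mathbf e_k$ is the $k$th coordinate vector.
\end{mechanism}

The sample is almost surely finite. All outputs lie in $\Omega$, by symmetry and convexity.

\begin{theorem}\label{thm:box}
For every sign-symmetric convex body with the $\ell_1$ distance, Mechanism~\ref{mec:box} is SP and is an $O(\log^3n)$-approximation for minimum utility. Consequently, $[-1,1]^2$ with the $\ell_\infty$ distance also admits an SP $O(\log^3 n)$-approximation.
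\end{theorem}

\begin{lemma}\label{lem:sp}
Mechanism~\ref{mec:box} is SP.
\end{lemma}

\begin{proof}
Fix $L$ and the sampled boxes, which do not depend on the reports. In both cases of the mechanism, coordinate $k$ of the output takes each of the values $\pm\rho_k$ with probability $\frac1{2d}$, and is $0$ otherwise. An agent at $x$ therefore has utility
\[
\sum_{k=1}^d\Big(\frac1d\max\{|x_k|,\rho_k\}+\Big(1-\frac1d\Big)|x_k|\Big).
\]
Consider the sampled boxes that are free when her report is omitted. Any report deletes some of them, which cannot increase this expression. A truthful report deletes only boxes containing $x$. Their corners satisfy $|y_k|\le|x_k|$ for all $k$, so deleting them leaves the expression unchanged. Truthful reporting is thus optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
By Lemma~\ref{lem:sp}, it remains to bound the ratio. Fix a profile. Let $h(y)$ be the supremum of those $r$ for which $\Bx(y,r)$ is free, or $0$ if there are none. Put
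\[
H=\sup_{y\in\Omega}h(y)\le1,\qquad W=\int_\Omega h(y)^\beta\,dy.
\]
Given $L$, the number of free sampled boxes is Poisson with mean $2^LW$. Given that there is exactly one, its corner has density $h^\beta/W$.

We first bound $H$. The set $\Omega'$ in~\eqref{eq:copy} contains no agent, and it contains an axis-parallel cube of side $\OPT(\mathbf x)/C$. A subcube with one third of that side lies in an open orthant, and its interior is a free box. So $H\ge\OPT(\mathbf x)/C$. By~\eqref{eq:volume}, we can choose $\beta_0$ so that, for every profile,
\begin{equation}\label{eq:beta}
(H/4)^d\ge2^{d+1-\beta}.
\end{equation}

Next we bound $W$. Moving each coordinate of $y$ outward by a positive amount at most $t<h(y)$ keeps the point in $\Omega$ and lowers $h$ by at most $t$. Applying this at a point with $h(y)\ge3H/4$, with $t=H/4$, gives
\[
2^d\ \ge\ W\ \ge\ (H/4)^d(H/2)^\beta\ \ge\ 2^{-2\beta^2}.
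\]
Some allowed value of $L$ therefore has $2^LW\in[\frac12,1]$. For this value, exactly one sampled box is free with probability at least $\frac14$.

We now show that its corner is often far from all agents. By~\eqref{eq:beta}, the points with $h<H/4$ contribute at most $2^d(H/4)^\beta\le W/2$ to $W$. Put $t=H/(8\beta)$, and map each remaining point $y$ to $y'=y+t\sigma(y)$. This map translates each orthant into itself, so it is injective and preserves volume. Also,
\[
h(y')^\beta\ge\Big(1-\frac1{2\beta}\Big)^\beta h(y)^\beta\ge\frac12\,h(y)^\beta.
\]
Its image thus has probability at least $\frac14$ under the density $h^\beta/W$. Each image point $y'$ is at distance at least $t$ from the complement of the free box $\Bx(y,H/4)$, and so $\MU(\mathbf x,y')\ge t$.

Altogether, the expected minimum utility is at least
\[
\frac1{2\beta^2+d+1}\cdot\frac14\cdot\frac14\cdot\frac1{2d}\cdot\frac H{8\beta}\ \ge\ \frac{\OPT(\mathbf x)}{C\beta^3}.
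\]
Finally, the map $(x_1,x_2)\mapsto\frac12(x_1+x_2,\,x_1-x_2)$ is an isometry from $[-1,1]^2$ with the $\ell_\infty$ distance onto the $\ell_1$ unit ball, which is sign-symmetric.
\end{proof}

\section{Conclusion}

For minimum utility on a fixed convex body of dimension at least two, the optimal ratio of randomized strategyproof mechanisms is polynomial under every $\ell_p$ distance with $1<p<\infty$. Under the $\ell_1$ distance on a sign-symmetric body, it is at most polylogarithmic. Together these results decide, for every $p\in[1,\infty]$, whether the square admits a subpolynomial ratio.

The main remaining question is the exponent in the Euclidean plane. We have shown only that it is bounded away from $0$ and is at most $\frac13$. We also leave open the $\ell_\infty$ distance in dimension three and higher, the $\ell_1$ distance on general convex bodies, and the exact order of the ratio in the rectilinear case.

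\end{document}
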